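# A Stability Dichotomy for Particle Filters and Backward Smoothers in Feynman-Kac Models with Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability in time of the particle filter, of its normalising constant estimate and of the backward particle smoother is known under various sufficient conditions. We characterise the robust form of each property. We allow any time-inhomogeneous Feynman-Kac model with transition densities and with positive, uniformly bounded normalised potentials. A property is called robust if it survives every sufficiently small time-dependent perturbation of the log-potentials. We prove that the asymptotic variance of the filter is robustly bounded if and only if that of the smoother is robustly linear in the number of summands of an additive functional. Both are equivalent to the corresponding property of the normalising constant, to an exponential stability condition on the unperturbed model, and to a drift condition combined with qualitative forgetting. When these fail, arbitrarily small perturbations make the variances exponentially large in the length of the perturbed window, for infinitely many lengths. When they hold and the backward densities are uniformly integrable, the squared smoothing error for bounded summands, truncated at one, has mean $\mathcal O(n/N)$ for $n$ time steps and $N$ particles.

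## 1 Introduction

Let $\mu$ be a probability measure on a measurable space $\mathsf X$. Let $G_p:\mathsf X\to(0,\infty)$, $p\ge0$, be bounded potentials and let $M_p(x,dy)=H_p(x,y)\lambda(dy)$, $p\ge1$, be Markov kernels, with $\lambda$ $\sigma$-finite. The Feynman-Kac path measure is the probability
$$
\mathbb Q_n(dx_{0:n})\propto\mu(dx_0)\prod_{p=1}^nG_{p-1}(x_{p-1})M_p(x_{p-1},dx_p),
$$
and $\eta_n$ denotes its last marginal. In a hidden Markov model (HMM), $G_p$ is the likelihood of the $p$th observation, $\eta_n$ is the predictor and $\mathbb Q_n$ is the smoothing distribution. Parameter estimation requires $\mathbb Q_n(F_n)$ for additive functionals $F_n(x_{0:n})=\sum_{q=0}^nf_q(x_q)$.

One run of a sequential Monte Carlo (SMC) algorithm with $N$ particles estimates $\eta_n(f)$, the normalising constant and $\mathbb Q_n(F_n)$. For the last of these, the estimate based on ancestral lines can have an asymptotic variance of order $n^2$ [20]. The backward interpretation of Feynman-Kac formulae, or forward filtering backward smoothing [8, 13], is used to reduce the order to $n$.

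Each estimate has its own stability theory. Under two-sided bounds on the kernels, see [11] for the filter, [2] for the normalising constant and [5, 8, 13, 15, 19] for backward smoothers. On non-compact spaces, the asymptotic variance of the filter is controlled in [21] by a multiplicative drift condition and in [14] by local Doeblin conditions. The underlying semigroups are studied in [12]. More recently, [9] gives perturbation bounds and high-probability filtering bounds when the potentials are confining, and [10] gives time-uniform bounds at rate $N^{-1/2}$ for homogeneous models under Lyapunov conditions.

Our starting point is the work of Jasra [17], who proves a central limit theorem (CLT) and a linear variance bound for the backward smoother. He uses the hypotheses of [21] together with an extra weighted bound on the backward densities. Two questions follow. Does smoothing really need more than filtering? And is any of these sufficient conditions necessary?

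For a single model the first answer is yes: the filter can be stable while the smoothing variance grows quadratically (Section 6.1). We show that this can only happen on the boundary of the set of models with a stable filter. Our results are as follows. All but the first assume that $G_p/\eta_p(G_p)$ is bounded uniformly in $p$.

1. The CLT for the smoother holds for every square-integrable path functional, with no stability hypothesis (Theorem 3.1).
2. There is a dichotomy (Theorem 4.1). Either the model is exponentially stable, in the sense of condition (E) below, and all three variances are controlled uniformly over small perturbations of the potentials. Or, for each $\epsilon\in(0,1]$ and infinitely many $k$, changing $k$ consecutive log-potentials by at most $\epsilon$ produces a variance of at least $e^{\epsilon k/2000}$.
3. Robust stability of the filter, of the smoother and of the normalising constant are therefore the same property. It holds exactly when the model forgets its past and satisfies a drift condition with time-dependent Lyapunov functions (Theorem 4.2).
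4. If the backward densities are also uniformly integrable, then (E) gives a non-asymptotic bound of order $n/N$ on the truncated mean squared error for bounded summands. It is necessary for this bound to hold uniformly over small perturbations and starting times (Theorem 5.1).

Within this class of models, any theorem that bounds the variance of the filter under hypotheses tolerating small perturbations is thus also a theorem about smoothing. Applied to [21], this removes the extra assumption of [17].

The bound on the normalised potentials also holds in [17, 21]. For an HMM it usually restricts the observation record, so we do not cover the general random records of [14]. We make no claim about fixed $N$ as $n\to\infty$.

Necessary and sufficient conditions for the exponential convergence of homogeneous semigroups are given in [1, 3]. They concern the exact flow and not particle variances. Combining a condition on sets of small measure with qualitative ergodicity is an idea from the spectral theory of positive operators [16, 22]. The form of our main result is suggested by the theorem that structurally stable dynamical systems are hyperbolic [18]. No result from these five works is used below.

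Section 2 gives the notation, algorithm and assumptions. Section 3 proves the CLT, Section 4 treats the asymptotic variance and Section 5 treats finite $N$. Section 6 contains examples. The technical proofs are in two appendices.

## 2 Preliminaries

### 2.1 Notations

Multiplying $G_p$ by a constant changes neither $\mathbb Q_n$ nor the particles. **We therefore normalise the potentials so that $\eta_p(G_p)=1$.** Put
$$
Q_p(x,dy)=G_{p-1}(x)M_p(x,dy),\qquad Q_{p,n}=Q_{p+1}\cdots Q_n,\qquad h_{p,n}=Q_{p,n}1,
$$
with $Q_{n,n}$ the identity, and $\mathcal Q_{p,n}(x_p,dx_{p+1:n})=\prod_{q=p+1}^nQ_q(x_{q-1},dx_q)$. Under $\mathbb Q_n$ the coordinates $X_{p:n}$ have law $\eta_p\otimes\mathcal Q_{p,n}$. In particular $\eta_pQ_{p,n}=\eta_n$, and $X_p$ has law $h_{p,n}\eta_p$.

Write $\|\varphi\|_{p,s}=\eta_p(|\varphi|^s)^{1/s}$, so that $\|Q_{p,n}\varphi\|_{p,1}\le\|\varphi\|_{n,1}$. For a signed measure $\xi$, let $\|\xi\|=\sup_{|f|\le1}|\xi(f)|$. The constants $c<\infty$ and $\rho\in(0,1)$ may change from line to line.

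The backward density is
$$
K_p(x,y)=\frac{G_{p-1}(x)H_p(x,y)}{\eta_{p-1}(G_{p-1}H_p(\cdot,y))},
$$
set equal to one where the denominator is $0$ or $\infty$. For $\eta_{p-1}$-almost every $x$ we have $Q_p(x,dy)=K_p(x,y)\eta_p(dy)$. Hence $\mathbb Q_n=\eta_n\otimes\mathcal M_n$, where
$$
\mathcal M_n(x_n,dx_{0:n-1})=\prod_{p=1}^nK_p(x_{p-1},x_p)\eta_{p-1}(dx_{p-1}).
$$
Let $B_{n,p}(x_n,\cdot)$ be the law of $X_p$ under this backward Markov chain. Then
$$
\eta_n(\psi\,B_{n,p}\varphi)=\eta_p(\varphi\,Q_{p,n}\psi).\tag{2.1}
$$

A *perturbation* is a sequence $u=(u_p)$ of measurable functions with $\|u\|=\sup_p\|u_p\|_\infty<\infty$. The perturbed model has potentials proportional to $e^{u_p}G_p$, again normalised, and its objects carry a superscript $u$. With $Z_r=\mathbb Q_r(\exp\sum_{q<r}u_q(X_q))$,
$$
\mathbb Q_r^u=Z_r^{-1}e^{\sum_{q<r}u_q}\,\mathbb Q_r,\qquad Q^u_{r+1}=\frac{Z_r}{Z_{r+1}}\,e^{u_r}Q_{r+1}.\tag{2.2}
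$$
The model *restarted at $p$* has initial law $\eta_p$, potentials $G_{p+\cdot}$ and kernels $M_{p+\cdot}$.

### 2.2 Algorithm and Estimates

The particles $x_0^{1:N}$ are i.i.d. with law $\mu$. Let $\mathcal F_p$ be generated by the particles up to time $p$, with $\mathcal F_{-1}$ trivial, and let $\eta_p^N$ be the empirical measure at time $p$. Given $\mathcal F_{p-1}$, the particles $x_p^{1:N}$ are i.i.d. with law $\Phi_p^N=\eta^N_{p-1}Q_p/\eta_{p-1}^N(G_{p-1})$. Set $\Phi_0^N=\mu$ and
$$
\gamma_p^N=\Big[\prod_{q<p}\eta_q^N(G_q)\Big]\eta_p^N,\qquad \xi_p^N=\gamma_p^N(1)\,\Phi_p^N .
$$
Thus $\xi_p^N=\gamma^N_{p-1}Q_p$ for $p\ge1$, and $\gamma_n^N(1)$ is the ratio of the estimated to the true normalising constant. Since $\mathbb E\gamma_p^N=\eta_p$ and $\gamma_p^N(1)>0$, the particles almost surely avoid any given $\eta_p$-null set.

The backward estimate is $\mathbb Q_n^N=\eta_n^N\otimes\mathcal M_n^N$, where
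$$
\mathcal M_n^N(x_n,dx_{0:n-1})=\prod_{p=1}^n\frac{K_p(x_{p-1},x_p)\,\eta^N_{p-1}(dx_{p-1})}{\eta^N_{p-1}(K_p(\cdot,x_p))}.
$$
The unknown denominator of $K_p$ cancels in this formula.

We use the martingale decomposition of [8]. Put $\Gamma_n^N=\gamma_n^N(1)\mathbb Q_n^N$ and
$$
D_{p,n}F(x_p)=\int\mathcal M_p(x_p,dx_{0:p-1})\mathcal Q_{p,n}(x_p,dx_{p+1:n})F(x_{0:n}),
$$
and define $D^N_{p,n}$ in the same way with $\mathcal M_p^N$. The definitions give $\mathbb E[\Gamma_p^N\mid\mathcal F_{p-1}]=\Gamma^N_{p-1}\otimes Q_p$. Hence $\mathbb E\Gamma_n^N=\mathbb Q_n$, and
$$
\gamma_q^N(D^N_{q,n}F)-\mathbb Q_n(F)=\sum_{p=0}^q[\gamma_p^N-\xi_p^N](D^N_{p,n}F),\qquad q\le n,\tag{2.3}
$$
is a martingale with terminal value $\Gamma_n^N(F)-\mathbb Q_n(F)$. Its $p$th increment has conditional variance at most $N^{-1}\gamma_p^N(1)\,\xi_p^N((D^N_{p,n}F)^2)$.

Suppose that $\Omega_p\in\mathcal F_{p-1}$ are decreasing events with $\gamma_p^N(1)\le2$ on $\Omega_p$. Multiplying the increments by $1_{\Omega_p}$ and using Doob's inequality gives
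$$
\mathbb E\Big[\max_{q\le n}1_{\Omega_q}\big(\gamma_q^N(D^N_{q,n}F)-\mathbb Q_n(F)\big)^2\Big]\le\frac8N\sum_{p=0}^n\mathbb E\big[1_{\Omega_p}\gamma_p^N\big((D^N_{p,n}F)^2\big)\big].\tag{2.4}
$$

### 2.3 Assumptions

The first assumption is used from Section 4 onwards. The second is needed only for finite $N$.

**(W)** There is $b<\infty$ such that the normalised potentials satisfy $G_p\le b$ for all $p$. (Necessarily $b\ge1$.)

**(U)** $\chi(L):=\sup_{p\ge1}\mathbb Q_p\big(K_p(X_{p-1},X_p)>L\big)\to0$ as $L\to\infty$.

Neither requires $H_p$ to be bounded or positive. The next two conditions appear in our characterisation.

**(E)** There are $c<\infty$ and $\rho<1$ such that $\|Q_{p,n}(f-\eta_n(f))\|_{p,2}\le c\rho^{n-p}\|f\|_\infty$ for all $p\le n$ and all bounded $f$.

**(D)** There are $\nu,\rho\in(0,1)$ and $c<\infty$ with the following property. For any sets $C_p$ with $\eta_p(C_p)\ge1-\nu$, there are functions $V_p:\mathsf X\to[1,\infty]$ such that, for all $p$,
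$$
\eta_p(V_p^2)\le c,\qquad Q_{p+1}V_{p+1}\le\rho V_p\ \text{ outside }C_p.
$$

Forgetting is measured by the non-increasing sequence
$$
\alpha(k)=\sup_{p\ge0}\sup_{|f|\le1}\|Q_{p,p+k}(f-\eta_{p+k}(f))\|_{p,1}.
$$

## 3 Central Limit Theorem

The CLT is proved in [8, 13] for bounded transition densities, and in [17] under a drift condition and weighted bounds on $K_p$ and $1/G_p$. We need a version without these hypotheses. The pointwise convergence step below follows the approach of [17].

**Theorem 3.1.** *If $\mathbb Q_n(F^2)<\infty$, then $\sqrt N[\mathbb Q_n^N-\mathbb Q_n](F)\Rightarrow\mathcal N(0,\sigma_n^2(F))$ as $N\to\infty$, where*
$$
\sigma_n^2(F)=\sum_{p=0}^n\|D_{p,n}(F-\mathbb Q_n(F))\|_{p,2}^2<\infty .
$$

*Proof.* Here $c$ may depend on $n$. We have $\gamma_p^N(1)\le c$, and $(D^N_{p,n}F)^2\le h_{p,n}D^N_{p,n}(F^2)$ by Cauchy-Schwarz. The same inequality holds for $D_{p,n}$. By (2.3),
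$$
N\,\mathrm{Var}(\Gamma_n^N(F))\le c\,\mathbb Q_n(F^2),\qquad\sigma_n^2(F)\le c\,\mathbb Q_n(F^2).\tag{3.1}
$$
Truncation and unbiasedness then give $\Gamma_n^N(\Psi)\to\mathbb Q_n(\Psi)$ in $L^1$ for every integrable $\Psi$. In particular $\gamma_n^N(1)\to1$. It is therefore enough to prove the CLT for $\Gamma_n^N(F)$ with $\mathbb Q_n(F)=0$. By (3.1) we may take $F$ bounded.

For $p\ge1$ we have $\xi_p^N(dy)=\gamma^N_{p-1}(K_p(\cdot,y))\eta_p(dy)$ and
$$
\gamma^N_{p-1}(K_p(\cdot,y))\,[D^N_{p,n}F-D_{p,n}F](y)=\Gamma^N_{p-1}(\Psi_y),
$$
where $\Psi_y(x_{0:p-1})=K_p(x_{p-1},y)[\mathcal Q_{p,n}F(x_{0:p-1},y)-D_{p,n}F(y)]$. Now $\mathbb Q_{p-1}(\Psi_y)=0$ and $\mathbb Q_{p-1}(|\Psi_y|)\le c$. Dominated convergence in $y$ yields $\mathbb E\,\xi_p^N(|D^N_{p,n}F-D_{p,n}F|)\to0$. The same holds for the square, because the difference is bounded.

We may thus replace $D^N_{p,n}$ by $D_{p,n}$ on the right of (2.3), with an error that is $o(N^{-1/2})$ in $L^2$. For bounded $g_p$, the variables $\sqrt N[\eta_p^N-\Phi_p^N](g_p)$ converge jointly to independent centred Gaussians with variances $\mathrm{Var}_{\eta_p}(g_p)$ [7, Corollary 9.3.1]. Slutsky's lemma completes the proof. ∎

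Taking $F=f(x_n)$ gives the asymptotic variance of the filter,
$$
\vartheta_n^2(f)=\sum_{p=0}^n\|Q_{p,n}(f-\eta_n(f))\|_{p,2}^2 .
$$
By (2.3) with $F=1$ and the delta method, $\log[\gamma_n^N(1)/\gamma_p^N(1)]$ has asymptotic variance
$$
\tau_{p,n}^2=\sum_{q=0}^n\|h_{q,n}-h_{q,p\vee q}\|_{q,2}^2 .
$$
For an HMM, this is the variance of the estimated conditional log-likelihood of observations $p,\dots,n-1$.

## 4 Control of the Asymptotic Variance

For $\epsilon\in(0,1]$ define
$$
\Theta_\epsilon(k)=\sup\eta_q^u\big([Q^u_{q,n}(f-\eta_n^u(f))]^2\big),\qquad\Lambda_\epsilon(k)=\sup\eta_q^u\big((h^u_{q,n})^2\big).
$$
The suprema are over $p\le q\le n=p+k$, over $|f|\le1$, and over perturbations $0\le u\le\epsilon$ that vanish at times outside $[p,n)$. Both are finite under (W). The expression in $\Theta_\epsilon$ is one term of the perturbed $\vartheta_n^2(f)$, and so also of the smoothing variance of $f(x_n)$. The expression in $\Lambda_\epsilon$, minus one, is one term of the perturbed $\tau^2_{p,n}$.

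**Theorem 4.1.** *Assume (W).*

*(a) If (E) holds, there are $\epsilon>0$ and $a,c<\infty$ such that all perturbed models with $\|u\|\le\epsilon$ satisfy (W) and (E) with common constants. In each of them, for all $p\le n$,*
$$
\vartheta_n^2(f)\le c\|f\|_{n,a}^2,\qquad\tau^2_{p,n}\le c(n-p),\qquad\sigma_n^2\Big(\sum_{q=0}^nf_q\Big)\le c\sum_{q=0}^n\|f_q\|_{q,a}^2 .
$$

*(b) If (E) fails, then for every $\epsilon\in(0,1]$,*
$$
\limsup_{k\to\infty}\frac{\log\Theta_\epsilon(k)}k\ge\frac\epsilon{1000},\qquad\limsup_{k\to\infty}\frac{\log\Lambda_\epsilon(k)}k\ge\frac\epsilon{1000}.
$$

*Proof.* (a) The first assertion is Proposition A.6. Lemma A.4 then bounds $\tau^2_{p,n}$. Proposition A.5 bounds $\sigma_n^2$, and $\vartheta_n^2$ as a special case.

(b) Put $\theta=\epsilon/1000$. By Proposition A.7, (E) holds if there is $C<\infty$ such that
$$
\eta_q^u\big((h^u_{q,n})^2\big)^{1/2}\le Ce^{\theta(n-p)}\Big(1+\max_{q\le r<n}\frac{Z_r}{Z_{r+1}}\Big)\tag{4.1}
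$$
for all $p\le q\le n$ and all $0\le u\le\epsilon$ vanishing outside $[p,n)$. (An empty maximum is zero.) If the second inequality in (b) is false, then $\Lambda_\epsilon(k)\le ce^{\theta k}$ and (4.1) is immediate.

If the first is false, then $\Theta_\epsilon(k)\le ce^{\theta k}$. Write
$$
h^u_{q,n}=1+\sum_{r=q}^{n-1}Q^u_{q,r}(G_r^u-1),\qquad\eta_r^u(G_r^u)=1,\qquad\|G_r^u\|_\infty\le eb\,Z_r/Z_{r+1}.
$$
The objects $\eta_q^u$, $\eta_r^u$ and $Q^u_{q,r}$ depend only on $u_p,\dots,u_{r-1}$. So the $r$th summand has $L^2(\eta_q^u)$ norm at most $\|G_r^u\|_\infty\Theta_\epsilon(r-p)^{1/2}$. Since $ke^{\theta k/2}\le ce^{\theta k}$, (4.1) holds again. In either case we contradict the failure of (E). ∎

**Remark.** The rate in (b) has the right order in $\epsilon$. If $G_p\equiv1$, then $\Lambda_\epsilon(k)\le e^{\epsilon k}$ and $\Theta_\epsilon(k)\le4e^{\epsilon k}$ for any kernels.

In the next theorem the constants in (ii)-(iv) are allowed to depend on the perturbation.

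**Theorem 4.2.** *Under (W), the following are equivalent.*

*(i) Condition (E) holds.*

*(ii) For some $\epsilon>0$, every perturbed model with $\|u\|\le\epsilon$ has a constant $c$ such that $\vartheta_n^2(f)\le c\|f\|_\infty^2$ for all $n$ and $f$.*

*(iii) For some $\epsilon>0$, every such model has a constant $c$ such that $\sigma_n^2(\sum_qf_q)\le c\sum_q\|f_q\|_\infty^2$ for all $n$ and $f_0,\dots,f_n$.*

*(iv) For some $\epsilon>0$, every such model has a constant $c$ such that $\tau_{p,n}^2\le c(n-p)$ for all $p\le n$.*

*(v) Condition (D) holds and $\alpha(k)\to0$.*

*Proof.* Theorem 4.1(a) shows that (i) implies (ii)-(iv), and (iii) contains (ii). Lemmas A.1 and A.4 show that (i) and (v) are equivalent. It remains to show that (ii) and (iv) fail when (E) fails. We use two invariance properties.

First, a model satisfies (E) if and only if its restart at a given time $n_0$ does. This follows from $\|Q_{p,n_0}g\|_{p,2}^2\le b^{n_0}\|g\|^2_{n_0,2}$.

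Second, a perturbation that vanishes from time $n_0$ onwards preserves (W) and (E). Indeed, $Z_r$, $1/Z_r$ and $w_r=d\eta_r^u/d\eta_r$ are then uniformly bounded. For $n_0\le p\le n$ and $g=Q_{p,n}(f-\eta_n(f))$,
$$
Q^u_{p,n}(f-\eta_n^u(f))=\frac{Z_p}{Z_n}\Big[g-\frac{Z_p}{Z_n}\,\eta_p(w_pg)\,h_{p,n}\Big],
$$
and $\|h_{p,n}\|_{p,2}\le c$ by Lemma A.4. Perturbing back by $-u$ shows that the failure of (E) is preserved too.

Suppose now that (E) fails, and fix $\epsilon\in(0,1]$. We define $u$ in stages, beginning with $n_1=0$. Suppose that $u$ is defined on $[0,n_j)$, and extend it by zero. The resulting model, restarted at $n_j$, satisfies (W) but not (E).

By Theorem 4.1(b) we can extend $u$ to an interval $[0,n_{j+1})$, keeping $0\le u\le\epsilon$, so that the following holds in the perturbed model. For odd $j$, $\vartheta^2_{n_{j+1}}(f)>j$ for some $|f|\le1$. For even $j$, $\tau^2_{p,n_{j+1}}>j(n_{j+1}-p)$ for some $p$. Later stages do not change these quantities. The limiting perturbation violates both (ii) and (iv). ∎

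## 5 Control of the Error for Finite $N$

**Theorem 5.1.** *Assume (W) and (U). If (E) holds, there are $\epsilon>0$ and $c<\infty$ such that, for all $n\ge0$, $N\ge1$ and $F_n=\sum_{q=0}^nf_q$ with $|f_q|\le1$,*
$$
\mathbb E\Big[1\wedge\big([\mathbb Q_n^N-\mathbb Q_n](F_n)\big)^2\Big]\le\frac{c(n+1)}N\tag{5.1}
$$
*in every restart of every perturbed model with $\|u\|\le\epsilon$. Conversely, if such $\epsilon$ and $c$ exist, then (E) holds.*

*Proof.* Appendix B proves (5.1) for one model, with $c$ depending only on $b$, the constants in (E) and an upper bound on the function $\chi$. Restarting preserves these data. Proposition A.6 makes them uniform over small perturbations.

For the converse, multiply (5.1) by $N$ and let $N\to\infty$. Theorem 3.1 and the portmanteau theorem bound the asymptotic variance of each restarted model, after $k$ steps, by $c(k+1)$. Taking only the last summand to be non-zero gives $\Theta_{\epsilon\wedge1}(k)\le c(k+1)$. Theorem 4.1(b) now forces (E). ∎

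The bound is informative when $N$ is at least of order $n$. In that range it has the same order as the mean squared error bound of [15], which assumes two-sided bounds on the transition densities.

## 6 Examples

### 6.1 Robustness cannot be omitted

Take $\mathsf X=\{0,1\}$ and $G_p\equiv1$. Divide time into consecutive blocks of lengths $L=1,2,4,\dots$. On a block of length $L$ the chain is constant, and its value is an independent Bernoulli$(1/L)$ variable.

Only the current block contributes to the filter variance, so $\vartheta_n^2(f)\le4\|f\|_\infty^2$. For $F_n=\sum_qx_q$, each completed block contributes $L\cdot L^2\cdot L^{-1}(1-L^{-1})=L(L-1)$ to $\sigma_n^2(F_n)$. Hence $\sigma_n^2(F_n)$ is of order $n^2$.

### 6.2 Multiplicative drift

Consider assumptions (A1-2) and (A4-6) of [17], which are density versions of those in [21]. They are stated for the unnormalised potentials, with $v=e^V$, $V\ge1$ unbounded and $C_d=\{V\le d\}$. They require that $\mu(v)<\infty$, that $\sup_p\|G_p\|_\infty<\infty$ and that $H_p>0$. For some $\delta\in(0,1)$ and all large $d$, they also require that
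$$
G_{p-1}M_p(v)\le\exp\{(1-\delta)V+b_d1_{C_d}\},\qquad0<\lambda(C_d)<\infty,
$$
and that $G_{p-1}H_p$ is bounded above and away from zero on $C_d^2$, uniformly in $p$.

Under these hypotheses, [21, Propositions 1-3 and Lemma 3] gives the following:

- $\sup_p\eta_p(v)<\infty$ and $\inf_p\eta_p(G_p)>0$;
- $h_{p,n}\le c(\beta)v^\beta$ for each $\beta\in(0,1)$;
- $\vartheta_n^2(f)\le c\|f\|_\infty^2$.

Thus (W) holds. Bounded perturbations preserve the hypotheses, after halving $\delta$ and increasing $d$ and $b_d$. Theorem 4.2 therefore gives (E).

Since $\|h_{p,n}\|_{p,s}$ is bounded for every finite $s$, Proposition A.5 with $a=1/\beta$ yields
$$
\sigma_n^2\Big(\sum_qf_q\Big)\le c\sum_q\|f_q/v^\beta\|_\infty^2\qquad\text{for every }\beta\in(0,1/2).
$$
The linear bound of [17, Theorem 4.1] requires $\beta<1/6$ and the additional assumption (A3) on $K_p$.

Condition (U) holds as well. Indeed, $K_p$ is uniformly bounded on $C_d^2$ for large $d$, and the complement of $C_d^2$ has $\mathbb Q_p$-probability at most $b\,\eta_{p-1}(C_d^c)+\eta_p(C_d^c)$. So (5.1) applies. This covers, for instance, the stochastic volatility model of [21, Section 3.1.3], with observations bounded and bounded away from zero.

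### 6.3 Filters comparable to independent sampling

Assume (W), and suppose that the unperturbed model satisfies $\vartheta_n^2(f)\le C\,\mathrm{Var}_{\eta_n}(f)$ for all $n$ and all bounded $f$, with $C>1$. Then (E) holds, by an argument of Datko [4].

Put $g_p=Q_{p,n}(f-\eta_n(f))$ and $s_p=\vartheta_p^2(g_p)=\sum_{q\le p}\|g_q\|_{q,2}^2$. The hypothesis gives $s_p\le C(s_p-s_{p-1})$. Therefore
$$
\|g_p\|_{p,2}^2\le s_p\le C(1-1/C)^{n-p}\|f\|_\infty^2 .
$$
So such a filter always yields a smoother with linear variance growth.

## Appendix A. Proofs for the Asymptotic Variance

### A.1 Rare Sets

Call a sequence of sets $R=(R_q)$ *$\nu$-rare* if $\eta_q(R_q)\le\nu$ for all $q$. Sets that are not specified are empty. Define
$$
e^R_{p,0}=1,\qquad e^R_{p,j}=1_{R_p}Q_{p+1}e^R_{p+1,j-1}.
$$
Then $e^R_{p,j}\le h_{p,p+j}$ and $\eta_p(e^R_{p,j})=\mathbb Q_{p+j}(X_q\in R_q,\ p\le q<p+j)$. Consider the following condition.

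**(D$_s$)** There are $\nu\in(0,1)$, $\kappa>0$ and $C<\infty$ such that $\|e^R_{p,j}\|_{p,s}\le Ce^{-\kappa j}$ for all $p,j$ and all $\nu$-rare $R$.

Condition (D) is equivalent to (D$_2$), with $R_p=C_p^c$. In one direction, induction gives $e^R_{p,j}\le\rho^jV_p$. In the other, take $V_p=\sum_{j\ge0}e^{\kappa j/2}e^R_{p,j}$, which satisfies $V_p=1+e^{\kappa/2}1_{R_p}Q_{p+1}V_{p+1}$.

We also use the inequality
$$
\|Q_{p,n}(\varphi-\eta_n(\varphi))\|_{p,1}\le3\sqrt{\alpha(n-p)}\,\|\varphi\|_{n,2}.\tag{A.1}
$$
To see it, take $\|\varphi\|_{n,2}=1$ and truncate $\varphi$ at level $L$. The left side is then at most $L\alpha(n-p)+2/L$, for every $L>0$.

**Lemma A.1.** *Suppose that (D$_2$) holds with constants $\nu,\kappa,C$. Then $\sup_{p\le n}\|h_{p,n}\|_{p,2}<\infty$. Moreover, there is $\alpha_0=\alpha_0(\nu,\kappa,C)>0$ such that, if $\alpha(k)\le\alpha_0$ for some $k\ge1$, then (E) holds with constants depending only on $\nu,\kappa,C,k$.*

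*Proof.* For bounded $g_n$ put $g_q=Q_{q,n}g_n$, $a_n=\|g_n\|_\infty$ and $a_q=\|g_q\|_{q,1}$ for $q<n$. The sets $R_q=\{|g_q|>a_q/\nu\}$ are $\nu$-rare, and $|g_q|\le a_q/\nu+1_{R_q}Q_{q+1}|g_{q+1}|$. Iterating gives $|g_p|\le\nu^{-1}\sum_{j=0}^{n-p}a_{p+j}e^R_{p,j}$. Hence
$$
\|g_p\|_{p,2}\le\frac C\nu\sum_{j=0}^{n-p}e^{-\kappa j}a_{p+j}.\tag{A.2}
$$
The choice $g_n=1$ proves the first claim.

Now let $g_n=f-\eta_n(f)$. Choose $\alpha_0$ so that $3\sqrt{\alpha_0}\,C\nu^{-1}\sum_{j\ge0}e^{-\kappa j/2}\le1/2$, and put $\rho=\max(e^{-\kappa/2},2^{-1/k})$. We show that $a_q\le2a_n\rho^{n-q}$ by downward induction.

For $n-q<k$ this follows from $a_q\le a_n$. Otherwise put $p=q+k$. By (A.1), (A.2) and the induction hypothesis, $a_q\le a_n\rho^{n-p}\le2a_n\rho^{n-q}$. Substituting this bound in (A.2) gives (E). ∎

The next lemma turns information on windows of logarithmic length into a bound on windows of any length.

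**Lemma A.2.** *Suppose that there are $A\ge1$ and $m_0\in(0,1)$ with the following property. Whenever $0<m\le m_0$, $0\le\varphi\le1$ and $\eta_p(\varphi)\le m$, and $t=\lceil A\log(1/m)\rceil$, we have*
$$
\max_{p\le q\le p+t}\eta_p(\varphi h_{p,q})\le m^{1/4},\qquad\eta_{p+t}\big((B_{p+t,p}\varphi-m^{1/4})^+\big)\le m^2.\tag{A.3}
$$
*Then there is $\nu=\nu(m_0)\in(0,1)$ such that, with $\kappa=1/(32A)$,*
$$
\eta_p(e^R_{p,j})\le e^{-\kappa j}\quad\text{for all }p,j\text{ and all }\nu\text{-rare }R.\tag{A.4}
$$

*Proof.* Put $m_i=\nu^{2^i}$, where $\nu\le m_0\wedge e^{-1}$ is so small that $\sum_{i\ge0}m_i^{1/8}\le1$. Let $T_0=0$ and $T_{i+1}=T_i+\lceil A\log(1/m_i)\rceil$. Then $T_{i+1}\le4A\log(1/m_i)$, so $e^{\kappa T_{i+1}}\le m_i^{-1/8}$.

We use induction on $j$, the case $j=0$ being trivial. Let $j\ge1$, $n=p+j$, $p_i=p+T_i$ and $e_q=e^R_{q,n-q}$. Define
$$
\varphi_0=1_{R_p},\qquad\varphi_{i+1}=(B_{p_{i+1},p_i}\varphi_i-m_i^{1/4})^+ .
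$$
By (A.3), $\eta_{p_i}(\varphi_i)\le m_i$ for all $i$. Let $I$ satisfy $T_I\le j<T_{I+1}$. For $i<I$, the inequality $e_{p_i}\le Q_{p_i,p_{i+1}}e_{p_{i+1}}$, the duality (2.1) and the induction hypothesis give
$$
\eta_{p_i}(\varphi_ie_{p_i})\le m_i^{1/4}e^{-\kappa(j-T_{i+1})}+\eta_{p_{i+1}}(\varphi_{i+1}e_{p_{i+1}}).
$$
The first part of (A.3) gives $\eta_{p_I}(\varphi_Ie_{p_I})\le m_I^{1/4}\le m_I^{1/4}e^{-\kappa(j-T_{I+1})}$. Since $e_p=\varphi_0e_p$, summing yields $\eta_p(e_p)\le e^{-\kappa j}\sum_im_i^{1/8}\le e^{-\kappa j}$. ∎

**Lemma A.3.** *Assume (W) and (A.4). For each $\delta>0$ there is $\nu'=\nu'(b,\nu,\kappa,\delta)>0$ such that, for $0\le\epsilon'\le\kappa/2$, $p\le n$ and $\nu'$-rare $R$,*
$$
\mathbb Q_n\Big(\exp\Big\{\epsilon'\sum_{q=p}^{n-1}1_{R_q}(X_q)\Big\}\Big)\le e^{\delta(n-p)}.
$$

*Proof.* Let $\psi_n=1$, $\psi_q=e^{\epsilon'1_{R_q}}Q_{q+1}\psi_{q+1}$ and $z_q=\eta_q(\psi_q)$. We must bound $z_p$. Note that $z_q$ is non-increasing in $q$.

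The sets $R'_q=\{\psi_q>z_q/\nu\}$ are $\nu$-rare, and $\psi_q\le z_q/\nu+e^{\kappa/2}1_{R_q'}Q_{q+1}\psi_{q+1}$. Iterating gives $\psi_q\le z_q\nu^{-1}\sum_je^{\kappa j/2}e^{R'}_{q,j}$. As $e^{R'}_{q,j}\le b^j$,
$$
\eta_q(1_{R_q}\psi_q)\le z_q\,\omega(\nu'),\qquad\omega(\nu')=\nu^{-1}\sum_{j\ge0}e^{\kappa j/2}\min(b^j\nu',e^{-\kappa j}).
$$
Hence $z_{q+1}\ge\eta_q(1_{R_q^c}\psi_q)\ge(1-\omega(\nu'))z_q$. Finally, $\omega(\nu')\to0$ as $\nu'\to0$ by dominated convergence. ∎

### A.2 The Stable Case

In this subsection (W) and (E) are assumed. Unless stated otherwise, constants depend only on the constants in these two conditions.

**Lemma A.4.** *There is $s>2$ such that*
$$
\|h_{p,n}\|_{p,s}\le c,\qquad\|h_{p,n}-h_{p,r}\|_{p,s}\le c\rho^{r-p}\qquad(p\le r\le n).
$$
*Moreover $\alpha(k)\le c\rho^k$, and (A.4) and (D$_s$) hold.*

*Proof.* For $|f|\le1$ we have $|Q_{p,n}(f-\eta_n(f))|\le2b^{n-p}$. Interpolating with (E), this function decays exponentially in $L^{s_0}(\eta_p)$ for some $s_0>2$. Since $h_{p,r+1}-h_{p,r}=Q_{p,r}(G_r-1)$, the two displayed bounds follow for every $s\le s_0$. The bound on $\alpha$ is immediate from (E).

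Next we check (A.3). We have $\eta_p(\varphi h_{p,q})\le c\sqrt m\le m^{1/4}$ for small $m$. By (2.1), $B_{p+t,p}\varphi$ has mean $\eta_p(\varphi h_{p,p+t})$, and its $L^1$ distance from this mean is at most $\alpha(t)\le c\rho^t$. This is at most $m^2$ for small $m$ if $A\ge3/\log(1/\rho)$. So Lemma A.2 gives (A.4).

Finally, interpolation between (A.4) and $\|e^R_{p,j}\|_{p,s_0}\le c$ gives (D$_s$) for $2<s<s_0$. ∎

**Proposition A.5.** *Let $s>2$ satisfy $\sup_{p\le n}\|h_{p,n}\|_{p,s}<\infty$, and let $1/a+1/s<1/2$. Then*
$$
\sigma_n^2\Big(\sum_qf_q\Big)\le c\sum_q\|f_q\|_{q,a}^2,
$$
*where $c$ also depends on $a$, $s$ and this supremum.*

*Proof.* Let $p\le q\le n$ and $|\varphi|,|\psi|\le1$. The function $g=h_{q,n}[\psi-\mathbb Q_n(\psi(X_q))]$ has $\eta_q(g)=0$ and $\|g\|_{q,2}\le c$. By (A.1),
$$
|\mathrm{Cov}_{\mathbb Q_n}(\varphi(X_p),\psi(X_q))|=|\eta_p(\varphi\,Q_{p,q}g)|\le c\rho^{q-p}.
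$$
So the strong mixing coefficient of the pair $(X_p,X_q)$ under $\mathbb Q_n$ is at most $c\rho^{|p-q|}$. This statement is symmetric in $p$ and $q$, which is why no separate hypothesis on the backward kernels is needed.

Put $a_1=2(s-1)/(s-2)$ and $a_2=a(s-1)/s$, so that $a_1<a_2$. Davydov's inequality [6] bounds the covariance of variables in $L^x$ and $L^y$ by a constant times the product of their norms, times the mixing coefficient to the power $1-1/x-1/y$. By duality, $\Delta_{p,q}=\mathbb Q_n(f_q(X_q)\mid X_p)-\mathbb Q_n(f_q(X_q))$ satisfies
$$
\|\Delta_{p,q}\|_{L^{a_1}(\mathbb Q_n)}\le c\rho^{|p-q|}\|f_q(X_q)\|_{L^{a_2}(\mathbb Q_n)}\le c\rho^{|p-q|}\|f_q\|_{q,a}.
$$
The last step is Hölder's inequality, using the law $h_{q,n}\eta_q$ of $X_q$. Applying Hölder's inequality again, with $\mathbb Q_n(h_{p,n}(X_p)^{s-1})=\eta_p(h_{p,n}^s)\le c$, gives
$$
\sigma_n^2\Big(\sum_qf_q\Big)=\sum_p\mathbb Q_n\Big(h_{p,n}(X_p)\Big[\sum_q\Delta_{p,q}\Big]^2\Big)\le c\sum_p\Big(\sum_q\rho^{|p-q|}\|f_q\|_{q,a}\Big)^2 .
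$$
Young's convolution inequality completes the proof. ∎

**Proposition A.6.** *There is $\epsilon>0$ such that all perturbed models with $\|u\|\le\epsilon$ satisfy (W) and (E) with common constants. If (U) holds, then it holds uniformly over these models.*

*Proof.* Take $s$ from Lemma A.4, and $\nu,\kappa$ for which both (A.4) and (D$_s$) hold. Put $a=\max(3,s/(s-2))$ and $w_q=d\eta_q^u/d\eta_q$. By (2.1) and (2.2),
$$
w_0=1,\qquad w_{q+1}=\frac{Z_q}{Z_{q+1}}B_{q+1,q}(e^{u_q}w_q),\qquad\frac{Z_{q+1}}{Z_q}=\eta_q(w_qe^{u_q}G_q).
$$
We claim that for every small $\delta$ there is $\epsilon\le\delta$ such that $\|u\|\le\epsilon$ implies $\|w_n-1\|_{n,1}\le\delta$ for all $n$.

Suppose that this bound holds at all times $q<n$. If $b\delta\le1/2$, then
$$
e^{-4b\delta}\le e^{u_q}Z_q/Z_{q+1}\le e^{4b\delta},\qquad q<n.\tag{A.5}
$$
The sets $R_q=\{w_q>1/\nu\}$ are $\nu$-rare, $R_0$ is empty, and $w_{q+1}\le e^{4b\delta}[\nu^{-1}+B_{q+1,q}(1_{R_q}w_q)]$. Therefore, for $1\le q\le n$,
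$$
w_q(x)\le\nu^{-1}\sum_{j=0}^{q-1}e^{4b\delta(j+1)}\,\mathbb Q_q(X_i\in R_i,\ q-j\le i<q\mid X_q=x).
$$
By (A.4), the $j$th conditional probability has $L^a(\eta_q)$ norm at most $e^{-\kappa j/a}$. For $4b\delta\le\kappa/(2a)$ we obtain
$$
\|w_q\|_{q,a}\le c,\qquad q\le n,\tag{A.6}
$$
with $c$ independent of $\delta$. Interpolation between $L^1$ and $L^3$ gives $\|w_q-1\|_{q,2}\le c\delta^{1/4}$ for $q<n$.

Let $k\ge1$, $p=(n-k)^+$ and $\tilde w=B_{n,p}w_p$. For small $\delta$,
$$
\eta_n(\tilde w)=1+\eta_p((w_p-1)h_{p,n})\ge1/2 .
$$
Also $\|\tilde w-\eta_n(\tilde w)\|_{n,1}\le c\rho^k$. This follows from (2.1), (E) and (A.6) if $p=n-k$, and from $\tilde w=1$ if $p=0$. The ratio of $w_n$ to $\tilde w/\eta_n(\tilde w)$ lies in $[e^{-2\epsilon k},e^{2\epsilon k}]$. Hence
$$
\|w_n-1\|_{n,1}\le c\rho^k+e^{2\epsilon k}-1 .
$$
This is at most $\delta$ if we choose first $k$ and then $\epsilon$, independently of $n$. The claim follows, and (A.5) and (A.6) hold at all times.

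By (A.5), the perturbed models satisfy (W) uniformly. Take $\delta\le\nu/2$. A sequence $R$ that is $\nu/2$-rare for a perturbed model is then $\nu$-rare for the original one, and
$$
\eta_p^u\big((e^{R,u}_{p,j})^2\big)\le e^{8b\delta j}\,\|w_p\|_{p,a}\,\|e^R_{p,j}\|_{p,s}^2\le ce^{-\kappa j}.
$$
So the perturbed models satisfy (D$_2$) with constants independent of $u$ and of the small number $\delta$.

Let $\alpha_0$ be the corresponding constant from Lemma A.1, and fix $k'$ with $\alpha(k')\le\alpha_0/2$. By (W), (A.5) and $\|\eta_q^u-\eta_q\|\le\delta$, we have $\alpha^u(k')\le\alpha(k')+c(k')\delta$. For small $\delta$ this is at most $\alpha_0$, and Lemma A.1 gives (E) uniformly.

Finally, (A.5) gives $K_p^u(x,y)\le2K_p(x,y)/w_p(y)$ for small $\delta$. Since $\eta_p^u(w_p<1/L)\le1/L$, Cauchy-Schwarz and (A.6) give $\chi^u(2L^2)\le c\sqrt{\chi(L)}+1/L$. ∎

### A.3 Slow Growth Forces Exponential Stability

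**Proposition A.7.** *Assume (W). If (4.1) holds for some $\epsilon\in(0,1]$, with $\theta=\epsilon/1000$, then (E) holds.*

*Proof.* We prove (D$_2$) in Steps 1 and 2, and $\alpha(k)\to0$ in Step 3. Lemma A.1 then gives (E).

**Step 1: the bound (A.4).** We verify (A.3) with $A=3/\epsilon$. Take $m,t,\varphi$ as there, and note that $e^{\theta t}\le e\,m^{-3/1000}$. For $p\le q\le p+t$ put $\varphi_q=B_{q,p}\varphi$. By (4.1) with $u=0$,
$$
\eta_q(\varphi_q)=\eta_p(\varphi h_{p,q})\le2Ce^{\theta t}\sqrt m .
$$
For small $m$ this gives the first part of (A.3). It also shows that the sets $R_q=\{\varphi_q>m^{1/4}\}$ are $m^{1/5}$-rare.

Let $z_{q,n}=\mathbb Q_n(\exp\{\epsilon\sum_{i=q}^{n-1}1_{R_i}(X_i)\})$. We show by induction on $n-q$ that $z_{q,n}\le2$ for $p\le q\le n\le p+t$.

For $q\le j<n$, let $u_i=\epsilon1_{R_i}$ for $j<i<n$, and $u_i=0$ otherwise. Then $\eta_j^u=\eta_j$, and $1\le Z_r\le2$ for $r\le n$ by the induction hypothesis. By (4.1) and Cauchy-Schwarz,
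$$
\frac{z_{j,n}}{z_{j+1,n}}=1+(e^\epsilon-1)\,\eta_j(1_{R_j}h^u_{j,n})\le1+6Ce^{\theta t}m^{1/10}.
$$
Thus $\log z_{q,n}\le6Cte^{\theta t}m^{1/10}$. This is at most $\log2$ for $m\le m_0(C,\epsilon)$, which completes the induction.

Jensen's inequality gives $(\varphi_{q+1}-m^{1/4})^+\le B_{q+1,q}[1_{R_q}(\varphi_q-m^{1/4})^+]$. Iterating, for small $m$,
$$
\eta_{p+t}\big((\varphi_{p+t}-m^{1/4})^+\big)\le\mathbb Q_{p+t}(X_q\in R_q,\ p\le q<p+t)\le2e^{-\epsilon t}\le m^2 .
$$
Lemma A.2 now yields (A.4) with $\kappa=\epsilon/96$.

**Step 2: condition (D$_2$).** Apply Lemma A.3 with $\epsilon'=5\theta\le\kappa/2$ and $\delta=\theta$. Let $R$ be $\nu'$-rare, and let $u_q=5\theta1_{R_q}$ on $[p,p+j)$ and zero elsewhere. Then $1\le Z_r\le e^{\theta j}$ for $r\le p+j$, and $e^{5\theta j}e^R_{p,j}\le Z_{p+j}h^u_{p,p+j}$. Since $\eta_p^u=\eta_p$, (4.1) gives
$$
\|e^R_{p,j}\|_{p,2}\le2Ce^{-2\theta j}.
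$$
This is (D$_2$). By Lemma A.1, $C_1:=\sup_{p\le n}\|h_{p,n}\|_{p,2}$ is finite.

**Step 3: forgetting.** Suppose that $\alpha(k)>2\delta>0$ for every $k$. We find two families of sets between which paths almost never move. We then reward one family for $L$ steps and the other for the next $L$ steps.

Fix an integer $L\ge1$. Choose $\zeta\in(0,1)$ so small that
$$
2\zeta(2L+1)\le\delta/4,\qquad L^2b^{2L}e^{2\epsilon L}\zeta\le1 .
$$
For any $k$ there are $n$ and $g_n$, with $|g_n|\le1$ and $\eta_n(g_n)=0$, such that $g_q=Q_{q,n}g_n$ satisfies $\|g_{n-k}\|_{n-k,1}>\delta$. The numbers $a_q=\|g_q\|_{q,1}$ are non-decreasing and at most one. Taking $k$ large, we find an interval $[p,r]\subset[n-k,n]$ with $r=p+2L$ and $a_r-a_p\le\zeta^2$.

Let $g_q^\pm$ be the positive and negative parts of $g_q$. Then $\eta_q(g_q^\pm)=a_q/2$ and $\|g_q\|_{q,2}\le C_1$. For $p\le q\le q'\le r$, the function $Q_{q,q'}g_{q'}^\pm-g_q^\pm$ is non-negative and its $\eta_q$-integral is at most $\zeta^2$. This has two consequences for the sets $A_q^\pm=\{g_q^\pm>\zeta\}$.

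First, $\mathbb Q_{q'}(g^\pm_{q'}(X_{q'});X_q\notin A_q^\pm)\le2\zeta$. By a union bound, the integral of $g^\pm_{q'}(X_{q'})$ over the paths that stay in $A^\pm$ throughout $[p,q']$ is at least $\delta/4$. Cauchy-Schwarz gives, for either sign,
$$
\mathbb Q_{q'}(X_q\in A_q^\pm,\ p\le q\le q')\ge\beta:=\Big(\frac\delta{4C_1}\Big)^2.\tag{A.7}
$$

Second, $g_q^+=0$ on $A_q^-$. So for $q\le q'\le q''\le r$,
$$
\mathbb Q_{q''}(X_q\in A_q^-,\,X_{q'}\in A_{q'}^+)\le b^{2L}\zeta^{-1}\eta_q(1_{A_q^-}Q_{q,q'}g^+_{q'})\le b^{2L}\zeta.\tag{A.8}
$$

Let $l=p+L$. Take $u_q=\epsilon1_{A_q^-}$ on $[p,l)$, $u_q=\epsilon1_{A_q^+}$ on $[l,r)$, and zero elsewhere. By (A.8), the paths rewarded in both halves contribute at most one to any $Z_q$. All other paths receive a weight of at most $e^{\epsilon L}$. Using (A.7) with the minus sign for the lower bound,
$$
\beta e^{\epsilon L}\le Z_q\le2e^{\epsilon L},\qquad l\le q\le r.
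$$
In the same way, (A.8) gives $Z_l\,\eta_l^u(A_l^+)\le2$. From (A.7) with the plus sign, $Z_r\,\mathbb Q_r^u(X_l\in A_l^+)\ge\beta e^{\epsilon L}$. Cauchy-Schwarz and (4.1) now give
$$
\frac\beta2\le\eta_l^u(1_{A_l^+}h^u_{l,r})\le Ce^{2\theta L}\Big(1+\frac2\beta\Big)\Big(\frac2\beta\Big)^{1/2}e^{-\epsilon L/2}.
$$
The number $\beta$ does not depend on $L$, so this is false for large $L$. Hence $\alpha(k)\to0$. ∎

## Appendix B. Proof of the Bound for Finite $N$

We prove (5.1) for one model satisfying (W), (U) and (E). We may assume that $n+1\le c_0N$, for a constant $c_0\le1$ chosen at the end, since otherwise (5.1) is trivial. Centre each $f_q$ under $\mathbb Q_n$, so that $|f_q|\le2$ and $\eta_q(f_qh_{q,n})=0$. Put $S_p=\sum_{q\le p}f_q(x_q)$ and $T_p=\mathcal M_p^NS_p$.

**Step 1: good times.** For $L\ge1$ and $t\ge1$ let
$$
K^L_{t,y}(x)=K_t(x,y)1\{K_t(x,y)\le L\},\qquad R_t=\{y:\eta_{t-1}(K^L_{t,y})<1/2\}.
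$$
The sequence $R$ is $2\chi(L)$-rare. Call $t\ge1$ *good* for a path if $X_t\notin R_t$ and $K_t(X_{t-1},X_t)\le L$. Let $\ell_p$ be the last good time not exceeding $p$, or $0$ if there is none.

Fix $j\le p$, and let $J$ count the times $t\in(p-j,p]$ with $X_t\notin R_t$. Under $\mathbb Q_p$, given $X_{t:p}$ with $X_t\notin R_t$, the time $t$ is good with probability at least $1/2$. Hence $\mathbb Q_p(2^J;\,p-\ell_p\ge j)\le1$.

Fix $L$ so large that Lemma A.3 applies to $R$ with $\epsilon'=\kappa/2$ and $\delta=\kappa/8$. Then $\mathbb Q_p(J\le j/2)\le ce^{-\kappa j/8}$, and so $\mathbb Q_p(p-\ell_p\ge j)\le c\rho^j$. By Lemma A.4 and Hölder's inequality,
$$
\mathbb Q_p\big(h_{p,r}(X_p)^2;\ p-\ell_p\ge j\big)\le c\rho^j\qquad(r\ge p).\tag{B.1}
$$

**Step 2: localisation.** Put $\delta=1/(8L)$ and
$$
\Omega_p=\{\|\xi_q^N-\eta_q\|\le\delta\text{ for all }q\le p\}\in\mathcal F_{p-1}.
$$
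On $\Omega_p$ we have $1/2\le\gamma_p^N(1)\le2$. We show that
$$
\mathbb P(\Omega_n^c)\le c(n+1)/N.\tag{B.2}
$$

Choose $L'$ with $\chi(L')\le\delta/8$. Let $\psi_r(x)=Q_{r+1}(x,\{y:K_{r+1}(x,y)>L'\})$, so that $\psi_r\le b$ and $\eta_r(\psi_r)\le\delta/8$. Write $\Delta_r(\varphi)=\gamma_r^N(\varphi-\eta_r(\varphi))$. The density of $\xi^N_{r+1}$ with respect to $\eta_{r+1}$ is
$$
\gamma_r^N(h_{r,n})-\Delta_r(h_{r,n})+\Delta_r(K_{r+1}(\cdot,y)).
$$
Splitting $K_{r+1}$ at level $L'$ gives, on $\Omega_r$,
$$
\|\xi^N_{r+1}-\eta_{r+1}\|\le|\gamma_r^N(h_{r,n})-1|+|\Delta_r(h_{r,n})|+|\Delta_r(\psi_r)|+\int|\Delta_r(K^{L'}_{r+1,y})|\,\eta_{r+1}(dy)+\frac\delta2 .
$$

By (2.4) with $F=1$,
$$
\mathbb E\Big[\max_{r\le n}1_{\Omega_r}(\gamma_r^N(h_{r,n})-1)^2\Big]\le c(n+1)/N .
$$
By (2.4) at horizon $r$, $\mathbb E[1_{\Omega_r}\Delta_r(\varphi)^2]\le8\vartheta_r^2(\varphi)/N$. This is at most $c/N$ for the bounded functions $\psi_r$ and $K^{L'}_{r+1,y}$. It is also at most $c/N$ for $h_{r,n}$, because $\vartheta_r^2(h_{r,n})=\sum_{p\le r}\|h_{p,n}-h_{p,r}\|^2_{p,2}\le c$. Chebyshev's inequality, with a union bound over $r<n$ for the $\Delta_r$ terms, proves (B.2).

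**Step 3: linear statistics.** Define the finite number
$$
d=\max_{p\le r\le n}\mathbb E\big[1_{\Omega_p}\gamma_p^N(h_{p,r}^2T_p^2)\big].
$$
Let $r\le n$, $0\le\varphi\le L$ and $\varphi_q=Q_{q,r}\varphi$, so that $\varphi_q\le Lh_{q,r}$. Writing $S_r\varphi$ for $S_r(x_{0:r})\varphi(x_r)$,
$$
D^N_{p,r}(S_r\varphi)=T_p\varphi_p+\sum_{q=p+1}^rQ_{p,q}(f_q\varphi_q).
$$

By (E) and Lemma A.4, $\|\varphi_q-\eta_r(\varphi)h_{q,n}\|_{q,2}\le c\rho^{r-q}$. The centring of $f_q$ then gives $|\eta_q(f_q\varphi_q)|\le c\rho^{r-q}$. Summing over $q$ shows that $|\mathbb Q_r(S_r\varphi)|\le c$.

By (A.1), $Q_{p,q}(f_q\varphi_q)$ has $L^1(\eta_p)$ norm at most $c(\rho^{q-p}+\rho^{r-q})$. Its absolute value is at most $2Lh_{p,r}$, which is bounded in $L^s(\eta_p)$ with $s>2$. By interpolation, the sum over $q$ is bounded in $L^2(\eta_p)$. Therefore (2.4) gives
$$
\mathbb E\Big[1_{\Omega_r}\big([\Gamma_r^N-\mathbb Q_r](S_r\varphi)\big)^2\Big]\le c\,\frac{n+1}N(1+d).\tag{B.3}
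$$

**Step 4: the bound on $d$.** Put $A_0=0$ and, for $t\ge1$,
$$
A_t(y)=\frac{\Gamma^N_{t-1}(S_{t-1}K^L_{t,y})}{\gamma^N_{t-1}(K^L_{t,y})},
$$
with $0/0=0$. Then $|A_t|\le2n$. Under the particle backward chain, $A_t(X_t)$ is the conditional mean of $S_{t-1}$ given $X_{t:p}$ and the event that $t$ is good. Hence
$$
T_p=\mathcal M_p^N\Big(\sum_{q=\ell_p}^pf_q(X_q)+A_{\ell_p}(X_{\ell_p})\Big),
$$
and Jensen's inequality gives
$$
T_p^2\le\mathcal M_p^N\big(8(p-\ell_p+1)^2+2A_{\ell_p}(X_{\ell_p})^2\big).
$$

Integrate this against $1_{\Omega_p}h_{p,r}^2\gamma_p^N$ and take expectations. The first term contributes at most $c$, by unbiasedness and (B.1).

For the second term, consider the event $\ell_p=t\ge1$. Replace $\Omega_p$ by $\Omega_{t-1}$ and condition on $\mathcal F_{t-1}$. The contribution is at most
$$
2\int_{R_t^c}\mathbb E\big[1_{\Omega_{t-1}}\gamma^N_{t-1}(K^L_{t,y})A_t(y)^2\big]\,W_t(y)\,\eta_t(dy).
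$$
Here $W_t(y)$ is the integral of $h_{p,r}(x_p)^2$ under $\mathcal Q_{t,p}(y,\cdot)$, over the paths with no good time in $(t,p]$. By (B.1), $\eta_t(W_t)\le c\rho^{p-t}$.

Let $y\notin R_t$. On $\Omega_{t-1}$, and given $\mathcal F_{t-2}$, the variable $\gamma^N_{t-1}(K^L_{t,y})$ is an average of $N$ i.i.d. variables in $[0,2L]$. Their mean is $\xi^N_{t-1}(K^L_{t,y})\ge1/2-L\delta=3/8$. By Hoeffding's inequality, the average is below $1/4$ with probability at most $e^{-N/(128L^2)}$. The expectation inside the integral is therefore at most
$$
4\,\mathbb E\big[1_{\Omega_{t-1}}\Gamma^N_{t-1}(S_{t-1}K^L_{t,y})^2\big]+n^2e^{-N/(128L^2)}\le c+c\,\frac{n+1}N(1+d),
$$
by Step 3 and $n\le N$.

Summing over $t$ gives $d\le c+c(n+1)(1+d)/N$, with $c$ independent of $c_0$. For $c_0$ small enough it follows that $d\le c$.

Finally, take $r=n$ and $\varphi=1$ in (B.3). Since $\mathbb Q_n(S_n)=0$ and $\gamma_n^N(1)\ge1/2$ on $\Omega_n$,
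$$
\mathbb E\big[1_{\Omega_n}\mathbb Q_n^N(S_n)^2\big]\le c(n+1)/N .
$$
Together with (B.2), this proves (5.1). ∎

## References

1. Bansaye, V., Cloez, B., Gabriel, P. & Marguet, A. (2022). A non-conservative Harris ergodic theorem. *J. London Math. Soc.* **106**.
2. Cérou, F., Del Moral, P. & Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman-Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* **47**.
3. Champagnat, N. & Villemonais, D. (2016). Exponential convergence to quasi-stationary distribution and Q-process. *Probab. Theory Related Fields* **164**.
4. Datko, R. (1972). Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.* **3**.
5. Dau, H.-D. & Chopin, N. (2023). On backward smoothing algorithms. *Ann. Statist.* **51**.
6. Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* **13**.
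7. Del Moral, P. (2004). *Feynman-Kac Formulae*. Springer.
8. Del Moral, P., Doucet, A. & Singh, S. S. (2010). A backward particle interpretation of Feynman-Kac formulae. *ESAIM Math. Model. Numer. Anal.* **44**.
9. Del Moral, P. & Gerber, M. (2026). A perturbation theory for Feynman-Kac models and their particle interpretations. arXiv:2610.21587.
10. Del Moral, P., Gerber, M. & Jasra, A. (2026). A Lyapunov approach to uniform-in-time estimates for Feynman-Kac particle models. arXiv:2612.36283.
11. Del Moral, P. & Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **37**.
12. Del Moral, P., Horton, E. & Jasra, A. (2023). On the stability of positive semigroups. *Ann. Appl. Probab.* **33**.
13. Douc, R., Garivier, A., Moulines, E. & Olsson, J. (2011). Sequential Monte Carlo smoothing for general state space hidden Markov models. *Ann. Appl. Probab.* **21**.
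14. Douc, R., Moulines, E. & Olsson, J. (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. *Ann. Appl. Probab.* **24**.
15. Dubarry, C. & Le Corff, S. (2013). Non-asymptotic deviation inequalities for smoothed additive functionals in nonlinear state-space models. *Bernoulli* **19**.
16. Hino, M. (2000). Exponential decay of positivity preserving semigroups on $L^p$. *Osaka J. Math.* **37**.
17. Jasra, A. (2015). On the behaviour of the backward interpretation of Feynman-Kac formulae under verifiable conditions. *J. Appl. Probab.* **52**. Numbering follows arXiv:1312.5423.
18. Mañé, R. (1987). A proof of the $C^1$ stability conjecture. *Publ. Math. IHÉS* **66**.
19. Olsson, J. & Westerborn, J. (2017). Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. *Bernoulli* **23**.
20. Poyiadjis, G., Doucet, A. & Singh, S. S. (2011). Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika* **98**.
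21. Whiteley, N. (2013). Stability properties of some particle filters. *Ann. Appl. Probab.* **23**, 2500-2537.
22. Wu, L. (2000). Uniformly integrable operators and large deviations for Markov processes. *J. Funct. Anal.* **172**.
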